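\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}
\usepackage{fullpage}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newenvironment{proof}{\noindent {\sc Proof:}}{$\Box$\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bigP}[1]{\left(#1\right)}
\def\eps{\varepsilon}
\def\ind{\mathbf{I}}
\def\mN{\mathcal{N}}
\def\mC{\mathcal{C}}
\def\mG{\mathcal{G}}
\def\bP{\mathbf{P}}
\def\bQ{\mathbf{Q}}
\def\bD{\bar{\Delta}}
\def\dtv{d_{\text{TV}}}
\def\tO{\tilde{O}}

\begin{document}
\title{Multiarmed Bandits With Limited Advice From Similar Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With $K$ arms and $N$ experts, only $M$ of whom may be queried in each of $T$ rounds, the worst-case regret is $\tilde\Theta(\sqrt{\min\{K,M\}NT/M})$. We determine the minimax regret, up to logarithmic factors, for \emph{every} pattern of pairwise disagreement among the experts. For $M\ge2$ and long horizons it is $\tilde\Theta(\sqrt{DT})$, where $D$ is an explicit function of the packing numbers of the experts. For $M=1$ similarity does not help, so the second query can be worth a factor of $\tilde\Theta(\sqrt N)$. One efficient algorithm attains these rates without being told the pattern, and for $M\geq3$ we also determine the lower-order cost of not being told. In particular, two queries give regret $\tO(\sqrt{N^{1-1/d}T})$ over long horizons for experts from an unknown class of VC dimension $d$.
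\end{abstract}

\section{Introduction}

We study the bandit problem with limited expert advice of \citet{SCB}. There are $K$ arms and a set $\mN$ of $N$ experts. For each round $t=1,\ldots,T$, an adversary fixes in advance a loss vector $\ell_t\in[0,1]^K$ and, for each expert $h$, a distribution $\xi_t^h$ over the arms. In round $t$ the learner names at most $M$ experts, sees their advice, pulls one arm $A_t$, and sees $\ell_t(A_t)$. Its expected regret is
\[ \E\Big[\sum_{t=1}^T\ell_t(A_t)\Big]-\min_{h\in\mN}\sum_{t=1}^T\xi_t^h\cdot\ell_t. \]
\citet{Kale} showed that the minimax regret is $\tilde\Theta(\sqrt{K'NT/M})$, where $K':=\min\{K,M\}$. For $M=N$ his upper bound is tight up to a constant against adaptive adversaries \citep{CIM}. By this formula, $K$ queries are worth no more than one, and the regret $\tO(\sqrt{KT})$ of EXP4 \citep{ACFS} requires $M=\tilde\Omega(N)$ when $N\gg K$.

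The experts in Kale's lower bound are independent and uniformly random. Large sets of experts, for which querying is the bottleneck, are typically variants of a few models and agree much of the time. We ask what $M$ queries are worth for such experts when the learner does not know who resembles whom.

Measure disagreement by the squared Hellinger distance,
\[ \Delta_t(g,h):=\tfrac12\sum_a\Big(\sqrt{\xi_t^g(a)}-\sqrt{\xi_t^h(a)}\Big)^2,\qquad \bD(g,h):=\frac1T\sum_{t=1}^T\Delta_t(g,h). \]
For deterministic experts, $\bD(g,h)$ is the fraction of rounds in which $g$ and $h$ disagree. A \emph{profile} is a function $\delta:\mN^2\to[0,1]$ whose square root is a pseudometric; $\bD$ itself is one. The advice \emph{conforms} to $\delta$ if $\bD\le\delta$. This restricts only time averages of the advice, and the losses remain arbitrary. Call a set of experts \emph{$x$-separated} if $\delta\ge x$ on all its pairs, and let $n_\delta(x)+1$ be the largest size of such a set. Define
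\begin{equation}\label{eq:D}
D_\delta(x):=\min\Big\{x\,n_\delta(x),\ K\max\Big\{1,\frac{n_\delta(x)}{M}\Big\}\Big\},\qquad D(\delta):=\max_{0<x\le1}D_\delta(x).
\end{equation}

We prove that for every profile $\delta$ and every $M\ge2$, the minimax regret over conforming advice is
\[ \tilde\Theta\bigP{\sqrt{D(\delta)\,T}} \]
once $D(\delta)T$ exceeds $N^2$ by a logarithmic factor (Theorems~\ref{thm:known} and~\ref{thm:lower}). Kale's rate is the case in which $\delta=1$ on all pairs. If disagreement is measured in total variation, we obtain the minimax regret at every horizon, however large $N$ is (Theorems~\ref{thm:allT} and~\ref{thm:lower}).

With one query, by contrast, the regret is eventually $\Omega(\sqrt{NT})$ for every profile that is positive on all pairs (Theorem~\ref{thm:one}). For example, when $\delta=1/N$ on all pairs, the second query lowers the regret from $\sqrt{NT}$ to $\tO(\sqrt T)$.

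The profile need not be known. Let $W:=D(\bD)T$. For $M\ge3$, a single algorithm has regret
\begin{equation}\label{eq:unknown}
\tO\bigP{\sqrt W+\min\Big\{\Big(\frac{N^3W}{M^2}\Big)^{1/4},\ \sqrt{\frac{K'NT}{M}}\Big\}+N}
\end{equation}
on every sequence (Theorem~\ref{thm:unknown}). The middle term is the cost of discovering the structure, and it is unavoidable (Theorem~\ref{thm:price}). For $M=2$ we obtain $\tO(\sqrt W+NT^{1/3})$; we do not know whether this additive term is optimal.

The quantity $D$ is easy to bound (Lemma~\ref{lem:examples}). It is $\tO(N^{1-1/d})$ for a class of VC dimension $d$, and $O(N^{1-2/d})$ for a Lipschitz family with $d\ge2$ parameters. It is $O(K)$ if the experts are monotone in some unknown order, so in that case two queries eventually match the guarantee of EXP4 up to logarithmic factors.

Agreement among experts was known to help when all the advice is visible \citep{MS,ECMR}. The closest results with few observations assume that the learner sees \emph{additional losses}. \citet{TS} use a second loss to adapt to the range of the losses, and ask for an extension to the present model. \citet{ERCMG} use several losses and a given similarity tree, and obtain $\tO(\sqrt T)$ regret for Lipschitz bandits in dimension at most two. \citet{Zuo} treats ordered experts with two observed losses. Earlier hierarchical estimators \citep{CGGG,MMRZ} also rely on richer feedback. Our learner sees a single loss and has to find the hierarchy itself.

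\section{Preliminaries}

We assume $K,N,T\ge2$ and, except in Theorem~\ref{thm:one}, $2\le M\le N$. The notation $\tO$, $\tilde\Omega$, $\tilde\Theta$ hides fixed powers of $\ln(KNT)$, and $\ind[\cdot]$ is the indicator of an event. Set
\[ J:=\lceil\log_2N\rceil,\qquad L:=2J,\qquad\lambda:=K'/M. \]
We do not round the advice to single arms as in \citep{Kale}, since independent rounding destroys similarity. We have $\Delta_t(g,h)\le\dtv(\xi_t^g,\xi_t^h)\le1$, where $\dtv$ is the total variation distance. Also $D(\delta)\le K'N/M$, and $\delta\le\delta'$ implies $D(\delta)\le D(\delta')$.

The \emph{spread} of a set $B\subseteq\mN$ in round $t$ is
\[ \sigma_t(B):=\sum_a\Big(\max_{h\in B}\sqrt{\xi_t^h(a)}-\min_{h\in B}\sqrt{\xi_t^h(a)}\Big)^2\ \le\ K. \]
For deterministic experts it is $0$ if $B$ is unanimous, and otherwise it is the number of arms recommended within $B$.

We use two Chernoff bounds. If $X$ is binomial with mean at most $\mu$, then $\Pr[X\ge2\mu]\le e^{-\mu/3}$, and $\Pr[X\ge s]\le2^{-s}$ for $s\ge6\mu$.

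\section{Algorithm}

The algorithm applies Kale's grouping recursively. It estimates only differences of losses within a group, so a unanimous group contributes no variance. The groups are read off a forest that links similar experts.

\paragraph{Forests.} Number the experts $1,\ldots,N$ in a uniformly random order. A \emph{forest} $F$ gives each $i\ge2$ a parent $F(i)\in\{0,1,\ldots,\lfloor i/2\rfloor\}$, where $F(i)=0$ means that $i$ is a root. Expert $1$ is always a root. Every path in a forest has at most $2J$ edges. We put $\Delta_t(i,0)=\bD(i,0)=\delta(i,0):=\lambda$ and define the weight
\[ w_t(F):=\sum_{i=2}^N\Delta_t(i,F(i)). \]

A forest determines nested partitions $\Pi_0,\ldots,\Pi_L$ of $\mN$. The cells of $\Pi_J$ are the trees, each listed in depth-first preorder. For $l\ge J$, we get $\Pi_{l+1}$ by cutting each non-singleton cell of $\Pi_l$ into two intervals whose sizes differ by at most one. For $l\le J$, we get $\Pi_{l-1}$ by merging the cells of $\Pi_l$ in batches of $M$, with at most one smaller batch. Thus $\Pi_0=\{\mN\}$ and $\Pi_L$ consists of singletons. Each cell of $\Pi_l$ is a union of at most $M$ cells of $\Pi_{l+1}$, called its \emph{children}.

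In round $t$ the algorithm holds a forest $F_t$ and a positive distribution $q_t$ on $\mN$. With probability $\gamma\le\frac12$ the round is a survey round, and otherwise it is a learning round.

\paragraph{Learning rounds.} Draw $l$ uniformly from $\{0,\ldots,L-1\}$, and draw $B\in\Pi_l$ with probability $q_t(B)$. From each child $B'$ of $B$, draw one expert $g(B')\sim q_t(\cdot\,|\,B')$ and query it. Pull
\[ A_t\sim p_t:=\sum_{B'}q_t(B'\,|\,B)\,\xi_t^{g(B')}. \]
Set $Y_t(h):=0$ for $h\notin B$. For $h$ in a child $B'$, set
\begin{equation}\label{eq:est}
Y_t(h):=\frac{L\,\ell_t(A_t)}{(1-\gamma)\,q_t(B)}\bigP{\frac{\xi_t^{g(B')}(A_t)}{p_t(A_t)}-1}.
\end{equation}

\paragraph{Survey rounds.} Let $b:=\max\{1,\lfloor(M-1)/2\rfloor\}\ge M/4$. Draw a uniform $b$-subset $U$ of $\mN$. Draw $s$ uniformly from $\{0,\ldots,J-1\}$, and then a uniform subset $U'$ of $\{1,\ldots,2^s\}$ of size $\min\{b,2^s\}$. Query $U\cup U'$, and call the pairs in $U\times U'$ \emph{measured}. If $M\ge3$, also query an expert $h\sim q_t$ and pull $A_t\sim\xi_t^h$. If $M=2$, pull any arm. Set $Y_t:=0$.

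For $1\le j\le N/2$, the probability $\beta_j$ that $(i,j)$ is measured in a given round does not depend on $i$. Considering the least $s$ with $2^s\ge j$ gives
\begin{equation}\label{eq:beta}
\frac1{\beta_j}\ \le\ \frac{NJ}{\gamma b}\max\Big\{1,\frac{2j}b\Big\}\ \le\ \frac{4NJ}{\gamma M}\Big(1+\frac{8j}M\Big).
\end{equation}
The pairs $(i,0)$ count as measured in every round, and $\beta_0:=1$.

\paragraph{Choosing the forest.} If a profile $\delta$ is given, set $\gamma=0$ and always use the forest in which $F(i)$ minimizes $\delta(i,j)$ over $0\le j\le i/2$.

Otherwise set $\gamma=\frac12$ if $M\ge3$, and $\gamma=\min\{\frac12,NT^{-2/3}\}$ if $M=2$. Each expert $i\ge2$ then runs its own sequence of phases $r=0,1,\ldots$, in the manner of the marking algorithm for paging \citep{FKLMSY}. Phase $r$ starts with the candidate set
\[ \mC_i=\{0\le j\le i/2:\ \beta_j\ge2^{-r}\}, \]
which contains $0$. In each round, $F_t(i)$ is drawn uniformly from $\mC_i$. After the round, each $j\in\mC_i$ for which $(i,j)$ was measured is deleted with probability $2^{-r}\Delta_t(i,j)/\beta_j$. When $\mC_i$ becomes empty, the next phase starts.

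\paragraph{Choosing the distribution.} The estimates (\ref{eq:est}) can be large and negative, so we add a logarithmic barrier to the entropy regularizer, following \citet{BCL}. Let $q_t$ minimize
\[ \Gamma_t(q):=\sum_{s<t}q\cdot Y_s+\theta_t\sum_hq(h)\ln(Nq(h))-8L\sum_h\ln(Nq(h)) \]
over the simplex. Here $\theta_1:=4L$ and
\[ \theta_{t+1}:=\theta_t+\min\{v_t/\theta_t,\,4L\},\qquad v_t:=\sum_hq_t(h)Y_t(h)^2. \]
Apart from this separable convex minimization, a round takes $\tO(N^2+M^2K)$ operations.

\section{Analysis}

Let $y_t(h):=\xi_t^h\cdot\ell_t$, and let $\E_t$ denote expectation given the numbering, the earlier rounds and $F_t$. We begin with five lemmas that apply to both ways of choosing the forest. The first shows that $Y_t$ is unbiased up to a shift common to all experts.

\begin{Lem}\label{lem:unbiased}
For all $t$ and $h$ we have $\E_t[Y_t(h)]=y_t(h)-q_t\cdot y_t$ and $\sum_hq_t(h)|Y_t(h)|\le4L$. Moreover, $\E_t[\ell_t(A_t)]\le q_t\cdot y_t+\gamma\,\ind[M=2]$.
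\end{Lem}
\begin{proof}
Let $y_t(B)$ be the average of $y_t$ under $q_t(\cdot\,|\,B)$. In a learning round, $p_t$ is positive wherever a queried advice vector is. So, given $l$, $B$ and the queried experts, $\ell_t(A_t)(\xi_t^{g(B')}(A_t)/p_t(A_t)-1)$ has mean $(\xi_t^{g(B')}-p_t)\cdot\ell_t$. Averaging over the queried experts gives $y_t(B')-y_t(B)$. The pair $(l,B)$ is used with probability $(1-\gamma)q_t(B)/L$. Writing $B_l$ for the cell of $\Pi_l$ that contains $h$, we get
\[ \E_t[Y_t(h)]=\sum_{l<L}\big(y_t(B_{l+1})-y_t(B_l)\big)=y_t(h)-q_t\cdot y_t. \]
The second claim holds because $\sum_{B'}q_t(B'|B)\,\xi_t^{g(B')}(A_t)/p_t(A_t)=1$ and $\gamma\le\frac12$. Finally, $A_t$ has distribution $\sum_hq_t(h)\xi_t^h$ except in survey rounds with $M=2$.
\end{proof}

The variance of each cell is a $\chi^2$-information, as in the analysis of EXP4 by \citet{ECMR}. We bound it by a quantity that does not depend on $q_t$. For $B\in\Pi_l$ with $m$ children, define the \emph{cost} $c_t(l,B):=\min\{m-1,\sigma_t(B)\}\le K'$.

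\begin{Lem}\label{lem:variance}
For all $t$ we have $\E_t[v_t]\le2L\sum_{l<L}\sum_{B\in\Pi_l}c_t(l,B)$.
\end{Lem}
\begin{proof}
Fix $l$, $B$ and the queried experts. Let $\xi^1,\ldots,\xi^m$ be their advice, and let $u_1,\ldots,u_m$ be the weights $q_t(B'|B)$. The conditional mean of $v_t$ is at most $L^2\chi/((1-\gamma)^2q_t(B))$, where
\[ \chi:=\sum_{a:\,p_t(a)>0}\ \sum_i\frac{u_i(\xi^i(a)-p_t(a))^2}{p_t(a)}=\sum_{a:\,p_t(a)>0}\bigP{\frac{\sum_iu_i\xi^i(a)^2}{p_t(a)}-p_t(a)}. \]
Since $u_i\xi^i(a)\le p_t(a)$, we have $\chi\le m-1$.

Next fix $a$, and let $z_-$ and $z_+$ be the least and greatest values of $\sqrt{\xi^i(a)}$. Expanding $\sum_iu_i(z_+^2-\xi^i(a))(\xi^i(a)-z_-^2)\ge0$, as in \citep{BD}, shows that the term for $a$ is at most
\[ z_+^2+z_-^2-\frac{z_+^2z_-^2}{p_t(a)}-p_t(a)\ \le\ (z_+-z_-)^2. \]
Hence $\chi\le\sigma_t(B)$. Multiply by the probability $(1-\gamma)q_t(B)/L$ and sum over $(l,B)$.
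\end{proof}

The next lemma bounds the total cost by the weight of the forest.

\begin{Lem}\label{lem:forest}
The partitions of any forest $F$ satisfy $\sum_{l<L}\sum_{B\in\Pi_l}c_t(l,B)\le8J^2w_t(F)+\sigma_t(\mN)$. If $F$ is a single tree, then $\sigma_t(\mN)\le4Jw_t(F)$.
\end{Lem}
\begin{proof}
Let $B$ be contained in one tree. Say that an edge $(i,F(i))$ \emph{splits} $B$ if $B$ meets both the subtree rooted at $i$ and its complement. The path between two members of $B$ has at most $2J$ edges, and each of them splits $B$. For each arm $a$, apply Cauchy--Schwarz along the path between the members with the greatest and least $\xi_t^h(a)$. Summing over $a$ gives
\[ \sigma_t(B)\ \le\ 4J\sum_{(i,F(i))\text{ splits }B}\Delta_t(i,F(i)). \]
This proves the second claim.

Subtrees and cells of level $l\ge J$ are intervals in the preorder, so each edge splits at most two cells per level. Levels $J,\ldots,L-1$ therefore cost at most $8J^2\sum_{i:F(i)\ne0}\Delta_t(i,F(i))$.

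Now let $F$ have $k$ trees, and consider the merging steps. A full batch reduces the number of cells by $M-1$, so there are at most $(k-1)/(M-1)$ full batches. A step that starts with more than $M$ cells has at least one full batch and at most one other batch. These steps cost at most $2K'(k-1)/(M-1)\le4\lambda(k-1)$ in total. The first step that starts with at most $M$ cells produces $\mN$ and costs at most $\sigma_t(\mN)$. Later steps cost nothing. Since $\lambda(k-1)=\sum_{i:F(i)=0}\Delta_t(i,0)$, the first claim follows.
\end{proof}

We can now bound the regret in terms of the forests used.

\begin{Lem}\label{lem:regret}
The expected regret of the algorithm is at most
\[ \tO\bigP{\sqrt{\sum_t\E[w_t(F_t)]+\sum_t\sigma_t(\mN)}+N}+\gamma T\,\ind[M=2]. \]
\end{Lem}
\begin{proof}
Write $q_{t+1}(h)=q_t(h)(1+z_h)$. Let $\phi(z):=(1+z)\ln(1+z)-z$ and $\psi(z):=z-\ln(1+z)$. Since $q_t$ is an interior minimizer,
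\[ \Gamma_t(q_{t+1})-\Gamma_t(q_t)=\sum_h\big(\theta_tq_t(h)\phi(z_h)+8L\psi(z_h)\big). \]
Since $\theta_{t+1}\ge\theta_t$ and the entropy term is nonnegative, $\Gamma_{t+1}(q)\ge\Gamma_t(q)+q\cdot Y_t$. Therefore
\[ q_t\cdot Y_t+\Gamma_t(q_t)-\Gamma_{t+1}(q_{t+1})\ \le\ \sum_h\big(-q_t(h)Y_t(h)z_h-\theta_tq_t(h)\phi(z_h)-8L\psi(z_h)\big). \]
For $z\ge1$ we have $\psi'(z)\ge\frac12$ and $\phi'(z)\geq0$. As $|q_t(h)Y_t(h)|\le4L$, each summand is nonincreasing in $z_h$ on $[1,\infty)$. On $(-1,1]$ we have $\phi(z)\ge z^2/4$ and $\psi(z)\ge z^2/8$. So each summand is at most
\[ \min\{q_t(h)Y_t(h)^2/\theta_t,\ q_t(h)^2Y_t(h)^2/(4L)\}. \]
By Lemma~\ref{lem:unbiased}, the sum is at most $\min\{v_t/\theta_t,4L\}=\theta_{t+1}-\theta_t$.

Let $u$ put mass $1-1/T$ on the best expert and spread the remaining mass uniformly over $\mN$. Summing over $t$, and using $\Gamma_1(q_1)=0$ and $\Gamma_{T+1}(q_{T+1})\le\Gamma_{T+1}(u)$, we get
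\[ \sum_t(q_t-u)\cdot Y_t\ \le\ (1+\ln N)\,\theta_{T+1}+8LN\ln T. \]
Because $\theta_{t+1}-\theta_t\le4L\le\theta_t$, we have $\theta_{t+1}^2\le\theta_t^2+3v_t$, and so $\theta_{T+1}\le4L+\sqrt{3\sum_tv_t}$. By Lemma~\ref{lem:unbiased}, the expected regret exceeds the expectation of the left side by at most $1+\gamma T\,\ind[M=2]$. Jensen's inequality and Lemmas~\ref{lem:variance} and~\ref{lem:forest} complete the proof.
\end{proof}

The last of these lemmas shows that light forests exist. They are greedy trees of the kind used for the online Steiner problem \citep{IW}.

\begin{Lem}\label{lem:order}
Let $\delta$ be a profile and let $D=D(\delta)$. For every integer $1\le k\le N$,
\begin{equation}\label{eq:order}
T\,\E\Big[\sum_{i=2}^N\ \min_{0\le j\le\min\{k,i/2\}}\delta(i,j)\Big]=\tO\Big(\frac Nk(1+DT)\Big),
\end{equation}
where the expectation is over the numbering. If the advice conforms to $\delta$, then $\sum_t\sigma_t(\mN)=\tO(1+DT)$.
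\end{Lem}
\begin{proof}
Let $m=\min\{k,\lfloor i/2\rfloor\}$ and $X_i=\min_{1\le j\le m}\delta(i,j)$. Among the $m+1$ experts $1,\ldots,m,i$, those with $\delta\ge x$ to all the others form an $x$-separated set. This set is empty if $n_\delta(x)=0$, so it always has at most $2n_\delta(x)$ members. By exchangeability,
\[ \Pr[X_i\ge x]\ \le\ \frac{2n_\delta(x)}{m+1}\ \le\ 2n_\delta(x)\Big(\frac1k+\frac2i\Big). \]
Suppose that $\mu\le1$ and that $xn_\delta(x)\le D$ for all $x\le\mu$. Integrating over $x\le\mu$ gives
\begin{align*}
\sum_{i=2}^N\E[\min\{\mu,X_i\}]\ &\le\ 2\Big(\frac Nk+2\ln N\Big)\int_0^1\min\Big\{N,\frac Dx\Big\}dx\\
&\le\ 2\Big(\frac Nk+2\ln N\Big)\Big(\frac1T+D\ln(NT)\Big).
\end{align*}
For $x\le\lambda$ the minimum in (\ref{eq:D}) is its first term. So we may take $\mu=\lambda$, which proves (\ref{eq:order}).

If $D\ge K$, then $\sum_t\sigma_t(\mN)\le DT$. If $D<K$, the minimum in (\ref{eq:D}) is its first term for every $x$, and we may take $\mu=1$ and $k=N$. Some numbering then admits a single tree $F$ with $\sum_tw_t(F)=\tO(1+DT)$. Apply the second claim of Lemma~\ref{lem:forest} to this tree.
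\end{proof}

\subsection{Analysis with a known profile}

\begin{Thm}\label{thm:known}
If the algorithm is given a profile $\delta$ to which the advice conforms, its expected regret is $\tO(\sqrt{D(\delta)T}+N)$.
\end{Thm}
\begin{proof}
The forest used satisfies $\sum_tw_t(F)\le T\sum_i\min_{0\le j\le i/2}\delta(i,j)$. Apply Lemma~\ref{lem:regret} with $\gamma=0$ and Lemma~\ref{lem:order} with $k=N$.
\end{proof}

In total variation the additive term can be removed. Let $\delta:\mN^2\to[0,1]$ be a pseudometric, and hence also a profile. Say that the advice \emph{conforms in total variation} if $\frac1T\sum_t\dtv(\xi_t^g,\xi_t^h)\le\delta(g,h)$ for all $g,h$. For deterministic experts this is the same as conforming. Define
\[ R(\delta):=\max_{0<x\le1}\min\Big\{xT,\ \sqrt{D_\delta(x)T}\Big\}. \]

\begin{Thm}\label{thm:allT}
If the advice conforms in total variation to a given pseudometric $\delta$, then expected regret $\tO(1+R(\delta))$ is achievable. The hidden factor depends only on $\ln(KMT)$.
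\end{Thm}
\begin{proof}
Let $R=R(\delta)$ and $x_0=2R/T$. The claim is trivial unless $0<x_0\le1$. Keep only a maximal $x_0$-separated set of experts, of size $N'$, and let $\delta'$ be the restriction of $\delta$ to it. This increases the loss of the best expert by at most $x_0T=2R$. We may assume $N'\ge2$. If $N'<M$ we use $N'$ queries, which does not change $D(\delta')$.

For $x\ge x_0$ we have $xT>R$, and therefore $D_{\delta'}(x)\le D_\delta(x)\le R^2/T$. For $x\le x_0$ we have $n_{\delta'}(x)=N'-1$. Hence $D(\delta')\le R^2/T$. At $x=x_0$ this leaves two cases.

If $x_0(N'-1)\le R^2/T$, then $N'\le1+R/2$, and Theorem~\ref{thm:known} gives the claim. Otherwise $K\max\{1,(N'-1)/M\}\le R^2/T$. We then use the algorithm of \citep[Theorem 1]{Kale}, whose regret is $O(\sqrt{K\lceil N'/M\rceil T\ln N'})=O(R\sqrt{\ln N'})$. In both cases $N'\le1+MT$.
\end{proof}

For instance, if $n_\delta(x)=O(x^{-d})$ with $d\ge1$, then two queries give regret $\tO(T^{d/(d+1)})$ for any number of experts.

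\subsection{Analysis with an unknown profile}

Each expert's choice of parent competes with every fixed parent.

\begin{Lem}\label{lem:marking}
For every numbering, every $i\ge2$ and every $0\le j\le i/2$,
\[ \E\Big[\sum_t\Delta_t(i,F_t(i))\Big]\ \le\ 6(1+\ln N)\big(4T\bD(i,j)+1/\beta_j\big). \]
\end{Lem}
\begin{proof}
In a round of phase $r$, each $j'\in\mC_i$ is deleted with probability $2^{-r}\Delta_t(i,j')$. So the conditional mean of $\Delta_t(i,F_t(i))$ is $2^r$ times the expected fraction of $\mC_i$ deleted in that round. Over one phase these fractions sum to at most $1+\frac12+\cdots+\frac1N\le1+\ln N$. The left side is therefore at most $(1+\ln N)\sum_r2^r\Pr[\text{phase $r$ starts}]$.

Let $Z=4T\bD(i,j)+1/\beta_j\ge1$, and let $r_0$ be the least integer with $2^{r_0}\ge Z$. A phase $r\ge r_0$ starts with $j\in\mC_i$, and it can end only if $j$ is deleted. Given the past, this has probability at most $2^{-r}T\bD(i,j)\le\frac14$. So the last sum is at most $2^{r_0}(1+\sum_{s\ge0}2^s4^{-s})=3\cdot2^{r_0}\le6Z$.
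\end{proof}

\begin{Thm}\label{thm:unknown}
Suppose that no profile is given, and let $W=D(\bD)T$. The expected regret of the algorithm is bounded by (\ref{eq:unknown}) if $M\ge3$, and by $\tO(\sqrt W+NT^{1/3})$ if $M=2$.
\end{Thm}
\begin{proof}
Lemma~\ref{lem:order} with $\delta=\bD$ gives $\sum_t\sigma_t(\mN)=\tO(1+W)$. Apply Lemma~\ref{lem:marking} to each $i$, with the $j\le\min\{k,i/2\}$ that minimizes $\bD(i,j)$. By (\ref{eq:beta}) and (\ref{eq:order}), for every $1\le k\le N$,
\begin{equation}\label{eq:weights}
\sum_t\E[w_t(F_t)]=\tO\bigP{\frac Nk(1+W)+\frac{N^2}{\gamma M}\Big(1+\frac kM\Big)}.
\end{equation}

For $M\ge3$, take $k=\min\{N,\lceil M\sqrt{(1+W)/N}\rceil\}$. Then (\ref{eq:weights}) is $\tO(W+N^{3/2}\sqrt W/M+N^2)$. Taking $j=0$ in Lemma~\ref{lem:marking} instead bounds the same sum by $\tO(\lambda NT+N)$. Lemma~\ref{lem:regret} now gives (\ref{eq:unknown}).

For $M=2$, take $k=N$. Lemma~\ref{lem:regret} gives $\tO(\sqrt W+\sqrt{N^3/\gamma})+\gamma T$, which is the claim if $\gamma=NT^{-2/3}$. Otherwise $T\le2NT^{1/3}$ and the claim is trivial.
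\end{proof}

\subsection{Analysis for particular classes of experts}

The algorithm of Theorem~\ref{thm:unknown} is not told any of the structures below. Part (b) is a form of the packing argument behind spanning trees with low crossing number \citep{CW}.

\begin{Lem}\label{lem:examples}
Let $D=D(\bD)$.
\begin{enumerate}
\item[(a)] $D$ is at most twice the weight of a minimum spanning tree of $\mN$ under the distance $\frac1T\sum_t\dtv(\xi_t^g,\xi_t^h)$. In particular, $D\le2(K-1)$ for deterministic experts that have a fixed ordering along which the recommended arm is monotone in every round.
\item[(b)] Let $d\ge1$. If the experts are deterministic and show at most $Gm^d$ distinct behaviors on any $m\ge1$ rounds, then $D\le4G^{1/d}N^{1-1/d}\ln N$. For $K=2$ and VC dimension $d$, Sauer's lemma allows $G=2^d$.
\item[(c)] Let $d\ge2$. If $\bD(g,h)\le\|\omega_g-\omega_h\|^2$ for some points $\omega_h$ in the unit ball of $\mathbb R^d$, then $D\le9N^{1-2/d}$.
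\end{enumerate}
\end{Lem}
\begin{proof}
Take an $x$-separated set of size $n+1\ge2$. It suffices to bound $xn$.

(a) Walking around the tree and shortcutting gives a tour of the set of at most twice the tree's weight. Each step of the tour has length at least $x$. In the monotone case the ordering is a path of weight at most $K-1$.

(b) Sample $\lceil2\ln(N)/x\rceil\le4\ln(N)/x$ rounds independently. By a union bound, with positive probability they distinguish all pairs in the set. So $n\le G(4\ln(N)/x)^d$, that is, $xn\le4G^{1/d}n^{1-1/d}\ln N$.

(c) Comparing volumes gives $n\le(3/\sqrt x)^d$, that is, $xn\le9n^{1-2/d}$.
\end{proof}

\section{Lower Bound}

As in \citep{ACFS,Kale}, we plant one good expert among random ones. Our experts usually recommend a default arm and only occasionally deviate. Pulling any other arm is costly when no expert is planted, which limits how many deviations the learner can afford to test.

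Name the arms $0,\ldots,K-1$ and the experts $0,\ldots,n$. Fix $p,\eps\in(0,\frac14]$ and let $\alpha:=p/(K-1)$. There are \emph{sources} $1,\ldots,k,\star,\circ$. In each round, each source $s$ independently emits an arm $z_t(s)$, which is $0$ with probability $1-p$ and each other arm with probability $\alpha$. Arm $0$ has loss $\frac12$. An arm $a\ne0$ has an independent Bernoulli loss, with mean $\frac12-\eps$ if $a=z_t(\star)$ and $\frac12+\eps$ otherwise.

Expert $0$ always recommends arm $0$. Each expert $h\ge1$ has a fixed label $c(h)\in\{1,\ldots,k\}$. We use two versions:
\begin{itemize}
\item In the \emph{plain} version, $k=n$ and $c(h)=h$.
\item In the \emph{hidden} version, $k=\lceil800pM^2T/n\rceil$ and the labels are independent and uniform.
\end{itemize}
Under $\bP_0$, each $h\ge1$ recommends $z_t(c(h))$. The distribution $\bP_h$ is the same except that expert $h$ recommends $z_t(\star)$. An expert \emph{deviates} when it recommends a nonzero arm. Put
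\[ m:=\min\{M,n\},\qquad\Lambda:=6m\alpha+\log_2(20KT). \]

Lemma~\ref{lem:core} below shows the following for both versions, with an absolute constant $C_0$. If $pT\ge C_0\ln(nKT)$, then every algorithm has expected regret
\begin{equation}\label{eq:core}
\Omega\bigP{\min\Big\{pT,\ \sqrt{npT/\Lambda}\Big\}}
\end{equation}
on some realization in which no expert deviates more than $2pT$ times. Since $\alpha\le2p/K$,
\begin{equation}\label{eq:Lambda}
\frac{np}\Lambda=\Omega\bigP{\min\Big\{\frac{np}{\ln(KT)},\ K\max\Big\{1,\frac nM\Big\}\Big\}}.
\end{equation}
Below, $C_1$ is a sufficiently large absolute constant.

\begin{Thm}\label{thm:lower}
The following hold for every algorithm, even one that knows $\delta$.
\begin{enumerate}
\item[(a)] For every profile $\delta$ with $D(\delta)T\ge C_1N^2\ln(KT)$, some conforming sequence forces expected regret $\Omega(\sqrt{D(\delta)T/\ln(KT)})$.
\item[(b)] For every pseudometric $\delta$ with $R(\delta)\ge C_1\ln(KMT)$, some sequence that conforms in total variation forces expected regret $\Omega(R(\delta)/\sqrt{\ln(KT)})$.
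\end{enumerate}
\end{Thm}
\begin{proof}
(a) Let $x$ attain $D(\delta)$, let $n=n_\delta(x)$, and let $h_0,\ldots,h_n$ be $x$-separated. These experts play the roles of $0,\ldots,n$ in the plain version, with $p=x/20$. We extend the advice to the other experts by bump functions, as is usual for bandits in metric spaces \citep{KSU}.

Let $\rho:=\sqrt{\delta/x}$. The open $\rho$-balls of radius $\frac12$ around $h_1,\ldots,h_n$ are disjoint. For $h$ in the ball around $h_i$, let $\vartheta_h:=\pi(\frac12-\rho(h,h_i))$. Whenever $h_i$ deviates to an arm $a$, expert $h$ puts mass $\sin^2\vartheta_h$ on $a$. All remaining mass is on arm $0$. An expert in no ball has $\vartheta_h:=0$ and always recommends arm $0$.

The Euclidean distance between $\sqrt{\xi_t^g}$ and $\sqrt{\xi_t^h}$ is at most $|\vartheta_g-\vartheta_h|$ if $g$ and $h$ lie in the same ball, and at most $\vartheta_g+\vartheta_h$ otherwise. In each case the triangle inequality bounds this by $\pi\rho(g,h)$. The distance is nonzero in at most $4pT$ rounds. Hence
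\[ \bD(g,h)\ \le\ 2\pi^2p\,\delta(g,h)/x\ \le\ \delta(g,h), \]
and the advice conforms.

A query to any expert can be simulated by one query to some $h_i$. Also $pT\ge D(\delta)T/(20N)\ge\max\{n,C_0\ln(nKT)\}$. So (\ref{eq:core}) applies and its minimum is the second term. The claim follows from (\ref{eq:Lambda}).

(b) Let $x$ attain $R(\delta)$, let $p=x/20$, and let $n=\min\{n_\delta(x),MT\}$. Capping $n$ does not change $\min\{xT,\sqrt{D_\delta(x)T}\}$, because at $n=MT$ this minimum is already $xT$. Repeat the construction with $\rho:=\delta/x$, and with mass $1-2\rho(h,h_i)$ in place of $\sin^2\vartheta_h$. By the same case analysis, $\dtv(\xi_t^g,\xi_t^h)\le2\rho(g,h)$. Its time average is thus at most $8p\,\delta(g,h)/x\le\delta(g,h)$. Finally $pT\ge R(\delta)/20\ge C_0\ln(nKT)$, so (\ref{eq:core}) and (\ref{eq:Lambda}) give the claim.
\end{proof}

The hidden version shows that (\ref{eq:unknown}) is optimal when the profile is unknown.

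\begin{Thm}\label{thm:price}
Let $2C_1N^2\ln(KT)\le W\le K'NT/M$. For every algorithm, some sequence with $D(\bD)T\le W$ forces expected regret
\[ \tilde\Omega\bigP{\sqrt W+\min\Big\{\Big(\frac{N^3W}{M^2}\Big)^{1/4},\ \sqrt{\frac{K'NT}M}\Big\}}. \]
\end{Thm}
\begin{proof}
The profile equal to $W/(NT)\le\lambda$ on all pairs has $D(\delta)T=W(N-1)/N$. So Theorem~\ref{thm:lower}(a) gives the term $\sqrt W$. This term dominates unless $W\le N^3/M^2$, which we now assume. Use the hidden version with
\[ n=N-1,\qquad p=\frac1{120}\min\Big\{\frac{K'}M,\ \frac{\sqrt{NW}}{MT}\Big\}. \]
Then $pT\ge W/(120N)\ge\max\{n,C_0\ln(nKT)\}$ and $\Lambda=O(\ln(KT))$. So (\ref{eq:core}) is $\tilde\Omega(\sqrt{NpT})$, which is the second term.

The realization has at most $k+2$ distinct experts, and $\bD\le4p$ on all pairs. Hence
\[ D(\bD)T\ \le\ 4pT(k+1)\ \le\ \frac{6400\,p^2M^2T^2}N+8pT\ \le\ \frac49W+\frac1{15}W\ \le\ W, \]
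as required.
\end{proof}

The plain version also shows that the exponent in Lemma~\ref{lem:examples}(b) is optimal for classes with growth $m^d$, at every query budget.

\begin{Thm}\label{thm:growth}
Let $K=2$, let $d\ge1$ be an integer, and let $T\ge C_1N^2\ln(2T)$. For every algorithm, some sequence satisfying the hypothesis of Lemma~\ref{lem:examples}(b) with $G=2^d+O(\ln T)$ forces expected regret $\tilde\Omega\big(\sqrt{T\min\{N^{1-1/d},N/M\}}\big)$.
\end{Thm}
\begin{proof}
Use the plain version with $n=N-1$ and $p=N^{-1/d}/4$, so that $pT\ge\max\{n,C_0\ln(nKT)\}$. On any $s$ given rounds, the experts with fewer than $d$ deviations show at most $(s+1)^{d-1}$ behaviors. The number of other experts is binomial with mean at most $N(sp)^d\le s^d$. It exceeds $6s^d+Cs\log_2T$ with probability at most $T^{-Cs}$. Take a union bound over $s\geq 1$ and the at most $T^s$ sets of $s$ rounds. For a large constant $C$, the failure probability is small enough for Lemma~\ref{lem:core} to exclude the failure event. Now apply (\ref{eq:core}) and (\ref{eq:Lambda}).
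\end{proof}

Next we show that the second query is necessary. The argument correlates the experts in the standard bandit instance, in the spirit of \citet{GL}.

\begin{Thm}\label{thm:one}
Let $M=1$, let $\delta\ge x>0$ on all pairs of distinct experts, and let $T\ge C_1N/x^2$. For every algorithm, some conforming sequence forces expected regret $\Omega(\sqrt{NT})$.
\end{Thm}
\begin{proof}
Let $\eps=\frac14\sqrt{N/T}\le x/4$, and choose $h^\star$ uniformly from $\mN$. In each round a uniformly random arm in $\{0,1\}$ is \emph{correct} and has loss $0$. All other arms have loss $1$. Draw an independent uniform $\zeta_t\in[0,1]$. Expert $h$ recommends the correct arm if $\zeta_t\le\frac12+\eps\ind[h=h^\star]$, and the other arm in $\{0,1\}$ otherwise.

The queried advice is uniform and independent of whether it is correct, and the pull reveals at most whether it is correct. Each round in which $h^\star$ is not queried costs at least $\eps$. The queries thus define a strategy for $N$ Bernoulli arms of mean $\frac12$, a random one of which is improved by $\eps$. By \citep[Theorem 5.1 and its proof]{ACFS}, every such strategy has regret $\Omega(\sqrt{NT})$ against the improved arm.

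The advice fails to conform only if $h^\star$ differs from the others more than $xT$ times. This has probability at most $e^{-xT/6}\le e^{-\sqrt{C_1NT}/6}$, so its contribution to the regret is negligible.
\end{proof}

It remains to prove (\ref{eq:core}). Let $S_t$ be the set queried in round $t$, and let $a_t(h)$ be the arm recommended by $h$. Define
\[ X:=\sum_t\ind[A_t\ne0],\qquad I_h:=\sum_t\ind[h\in S_t,\,A_t\ne0]\,\big(\ind[a_t(h)=A_t]+\alpha^2\big), \]
and set
\[ \kappa:=\frac{10\Lambda pT}n,\qquad\eps:=\min\Big\{\frac14,\frac1{14\sqrt\kappa}\Big\},\qquad\mG_h:=\{X\le pT/4,\ I_h\le\kappa\}. \]
Let $\bQ_h$ be the same as $\bP_0$ except that expert $h$ recommends $z_t(\circ)$. The \emph{view} consists of the algorithm's random seed and everything it observes.

\begin{Lem}\label{lem:core}
There are absolute constants $C_0,c_0>0$ such that the following holds in both versions. Let $pT\ge C_0\ln(nKT)$. Every algorithm has expected regret (\ref{eq:core}) on some realization of one of $\bP_0,\ldots,\bP_n$ in which no expert deviates more than $2pT$ times. The realization can be chosen to avoid any given set of sequences that has probability at most $c_0/T$ under each of these distributions.
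\end{Lem}
\begin{proof}
Under $\bP_0$, each pull of a nonzero arm costs $\eps(1-2\alpha)\ge\eps/2$ in expectation relative to expert $0$. So if $X$ has mean greater than $pT/80$ under $\bP_0$, the regret under $\bP_0$ is at least $\eps pT/160$.

Otherwise Lemmas~\ref{lem:coupling} and~\ref{lem:kl} give an $h$ with $\bP_h[\mG_h]\ge\frac12$. Under $\bP_h$, expert $h$ recommends an arm of least mean loss in every round. The algorithm loses $\eps$ relative to $h$ whenever $h$ deviates and $A_t=0$. Let $Z$ be the number of deviations of $h$. By Chebyshev's inequality, $\bP_h[Z<pT/2]\le4/(pT)\le\frac14$. The regret under $\bP_h$ is therefore at least
\[ \eps\,\E[\max\{Z-X,0\}]\ \ge\ \eps\cdot\frac{pT}4\cdot\frac14. \]

In both cases some distribution forces regret at least $\eps pT/160$, which is of order (\ref{eq:core}). Since $\Lambda=O(npT)$, this is at least $4c_0$ for an absolute constant $c_0$. For large $C_0$, the probability that some expert deviates more than $2pT$ times is at most $ne^{-pT/3}\le c_0/T$. The regret never exceeds $T$, so the excluded realizations contribute at most $2c_0$. Some remaining realization forces regret at least $\eps pT/320$.
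\end{proof}

\begin{Lem}\label{lem:coupling}
If $X$ has mean at most $pT/80$ under $\bP_0$, then $\bQ_h[\mG_h]\ge\frac34$ for some $h\ge1$.
\end{Lem}
\begin{proof}
Say that $h$ has \emph{company} in round $t$ if $S_t$ contains both $h$ and another expert with the same label. This never happens in the plain version. Define $I_h'$ like $I_h$, but count the term $\ind[a_t(h)=A_t]$ only in rounds without company. Let $V_h$ be the number of rounds in which $h$ is queried, and let $\tau:=20MT/n$.

First consider a run under $\bP_0$. Given the labels and the past, the number of distinct sources behind $S_t$ that emit a given arm $a\ne0$ is binomial with mean at most $m\alpha$. With probability at least $1-KT2^{-\Lambda}\ge\frac{19}{20}$, all these numbers are at most $\Lambda$. By Markov's inequality, $X\le pT/4$ with probability at least $\frac{19}{20}$. When both events hold,
\[ \sum_hI_h'\ \le\ (\Lambda+m\alpha^2)X\ \le\ \Lambda pT/2, \]
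so at most $n/20$ experts have $I_h'>\kappa$. Since $\sum_hV_h\le MT$, at most $n/20$ experts have $V_h>\tau$. Averaging over $h$, some $h\geq1$ satisfies
\begin{equation}\label{eq:null}
\bP_0[X\le pT/4,\ I_h'\le\kappa,\ V_h\le\tau]\ \ge\ \tfrac45.
\end{equation}

Now build a second run from the same seed, labels, emissions and losses. In it, $h$ answers $z_t(\circ)$ when it has company, and $z_t(c(h))$ otherwise. Either way its answer is a fresh emission, independent of the labels, the past, the other answers and the losses. So the labels and the view of the second run have their joint law under $\bQ_h$.

Call a round a \emph{clash} if $h$ has company and at least one of $z_t(c(h))$, $z_t(\circ)$ is nonzero. The two runs agree until the first clash. Under $\bQ_h$ in the hidden version, the label $c(h)$ is jointly independent of the view and the other labels. So, given that round $t$ of the second run is one of its first $\lfloor\tau\rfloor$ queries to $h$, there is company with probability at most $M/k$. The emissions of round $t$ are independent of $S_t$, the past and the labels. A clash thus occurs among these queries with probability at most $2p\tau M/k\le\frac1{20}$.

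Suppose that the first run satisfies the event in (\ref{eq:null}) and that no such clash occurs. Because $V_h\le\tau$, there is then no clash at all, and the runs coincide. Moreover $h$ never deviates while it has company, so $I_h=I_h'$. Hence $\bQ_h[\mG_h]\ge\frac45-\frac1{20}=\frac34$.
\end{proof}

\begin{Lem}\label{lem:kl}
For every $h\ge1$ we have $\bP_h[\mG_h]\ge\bQ_h[\mG_h]-\frac14$.
\end{Lem}
\begin{proof}
Condition on the labels and the seed. The round-$t$ term of $I_h$ is known before $\ell_t(A_t)$ is observed. Stop the view just before the loss is observed in the first round that takes $I_h$ above $\kappa$. The event $\mG_h$ is determined by the stopped view.

Given the past, the answers to the queries have the same law under $\bQ_h$ and $\bP_h$. Now condition on the answers as well, and suppose $A_t\ne0$. Under $\bQ_h$ the loss is Bernoulli with mean $\frac12+\eps-2\eps\alpha$. Under $\bP_h$ it has the same law if $h\notin S_t$. If $h\in S_t$, its mean is $\frac12-\eps$ when $a_t(h)=A_t$, and $\frac12+\eps$ otherwise. In these two cases the means under $\bQ_h$ and $\bP_h$ differ by at most $2\eps$ and $2\eps\alpha$ respectively.

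Bernoulli distributions with means $u,u'\in[\frac14,\frac34]$ have KL-divergence at most $\frac{16}3(u-u')^2$. By the chain rule, the KL-divergence between the stopped views is at most $\frac{64}3\eps^2\kappa\le\frac18$. Pinsker's inequality bounds their total variation distance by $\frac14$.
\end{proof}

\end{document}
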